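\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}

\title{A complete description of the Total Matching Polytope\\ for all bipartite graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear descriptions of the \emph{Total Matching Polytope} are known for trees and for complete bipartite graphs. We give one, in the original variables, for every bipartite graph. It uses a single new family, the \emph{profile inequalities}, indexed by monotone functions on the lattice of maximal stable sets. Conversely, if this lattice has at least three elements, the coefficients of every integer profile inequality occur in a facet of a larger graph with the same lattice. In particular, deleting one edge of a complete bipartite graph creates facets with exponentially large coefficients. We also determine all graphs for which the biclique inequalities suffice, and we show that the worst-case extension complexity for bipartite graphs on $n$ vertices is $2^{\Theta(n)}$.
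\end{abstract}

\section{Introduction}
Let $G=(V,E)$ be a finite simple graph. Its vertices and edges are called its \emph{elements}. A \emph{total matching} is the union of a stable set $I$ and a matching of $G-I$. We write the characteristic vector of a set $T$ of elements as $\chi[T]=(x,y)\in\{0,1\}^V\times\{0,1\}^E$. The \textbf{Total Matching Polytope} of $G$ is
\[
P_T(G):=\conv\{\chi[T]\mid T\text{ is a total matching of }G\}.
\]

Total matchings go back to Alavi, Behzad, Lesniak-Foster and Nordhaus \cite{Alavi}, and finding a largest one is NP-hard in bipartite graphs, see \cite{Manlove}. The study of $P_T(G)$ was started by Ferrarini and Gualandi \cite{FG}. In \cite{Ferrarini}, Ferrarini describes $P_T(G)$ for trees, introduces the biclique inequalities, states a description for complete bipartite graphs, and proposes to find one for all bipartite graphs. The list given there for complete bipartite graphs misses some facets. Faenza and Ferrarini \cite{FF} enlarge the family of non-balanced biclique inequalities and prove that the resulting system is complete and non-redundant. They also give a compact extended formulation. Their paper is the closest to ours. Later work concerns the subdeterminants of the natural formulation \cite{FFKY} and the dual covering problem \cite{AF}. We know of no earlier description of $P_T(G)$ even for a complete bipartite graph minus one edge.

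Here we treat all bipartite graphs. Some complexity is unavoidable: by Karp and Papadimitriou \cite{KP}, unless $\mathrm{NP}=\mathrm{coNP}$, no complete system for this class has polynomial-size certificates for its inequalities. In our system, an inequality is specified by one number for each vertex and each maximal stable set.

We start, as in \cite{FF}, by writing $P_T(G)$ as the convex hull of bipartite matching polytopes, in the spirit of Balas \cite{Balas}. For two polytopes, minima and maxima of dual multipliers like those in our inequalities appear in \cite[Lemma~4]{FF}. We show that for any bipartite graph the multipliers can be chosen monotone along a lattice, using the exchange argument known from the assignment game \cite{SS,DG}. We then prove that monotonicity, together with a normalization, is the only restriction that the lattice places on the coefficients.

\paragraph{Our contributions} We prove the following.
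\begin{itemize}
\item A complete description of $P_T(G)$ for every bipartite graph (Theorem~\ref{thm:main}). The completeness theorem of \cite{FF} is the case of a lattice with two elements.
\item The basic and biclique inequalities describe $P_T(G)$ if and only if every block of $G$ is complete bipartite (Theorem~\ref{thm:blocks}).
\item For every lattice with at least three elements, the left-hand sides of our inequalities are exactly the restrictions of left-hand sides of nontrivial facets (Theorem~\ref{thm:facets}). This is the sense in which the description is best possible. For an individual graph, it does contain redundant inequalities.
\item The extension complexity of $P_T(G)$ for bipartite graphs is $2^{\Theta(n)}$ in the worst case. Among the graph classes closed under induced subgraphs and vertex duplication, we characterize those with compact extended formulations (Theorem~\ref{thm:xc}).
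\end{itemize}

\paragraph{Outline} Section~\ref{sec:main} contains the complete description. Section~\ref{sec:biclique} deals with the biclique inequalities, Section~\ref{sec:facets} with the new facets, and Section~\ref{sec:xc} with extended formulations. Section~\ref{sec:end} lists open questions.

\paragraph{Notation} We set $n=|V|$ and $m=|E|$. The edges at a vertex $v$ form the set $\delta(v)$, and $N(X)$ is the set of vertices with a neighbor in $X\subseteq V$. For a vector $p$, we put $p(X):=\sum_{i\in X}p_i$. Points of $\mathbb R^V\times\mathbb R^E$ are written $z=(x,y)$. A total matching \emph{covers} $v$ if it contains $v$ or an edge of $\delta(v)$. A \emph{block} is a maximal $2$-connected subgraph or a bridge with its two ends. The letter $L$ denotes a finite lattice with $\ell$ elements, least element $\bot$ and greatest element $\top$.

\section{Complete description of bipartite graphs}\label{sec:main}

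The \emph{basic inequalities} of \cite{FG} are
\begin{align}
&x_v+y(\delta(v))\le 1 &&\forall v\in V,\label{star}\\
&x_v+x_w+y_{vw}\le 1 &&\forall vw\in E,\label{edge}\\
&x_v,\,y_e\ge 0 &&\forall v\in V,\ \forall e\in E.\label{nonneg}
\end{align}
We call a facet \emph{nontrivial} if it is not defined by \eqref{star} or \eqref{nonneg}. The polytope $P_T(G)$ is full-dimensional, and subsets of total matchings are total matchings. Hence a nontrivial facet is defined by an inequality $ax+by\le c$ with $a,b\ge0$, unique up to a positive factor.

We organize the stable sets of a bipartite graph by means of its Galois lattice, a classical construction, see \cite{GW}.

\begin{definition}
An \emph{$L$-graph} is a bipartite graph with sides $A,B$, together with a map $\sigma:A\cup B\to L$, such that $v\in A$ and $w\in B$ are adjacent if and only if $\sigma(v)\not\le\sigma(w)$. We call $\sigma(v)$ the \emph{type} of $v$. For $t\in L$, let
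\begin{align*}
S_t&:=\{v\in A\mid \sigma(v)\le t\}\cup\{w\in B\mid t\le\sigma(w)\},\\
Q_t&:=\{(x,y)\mid (x,y)\text{ satisfies \eqref{star} and \eqref{nonneg}, and }x_v=0\ \ \forall v\notin S_t\}.
\end{align*}
\end{definition}

\begin{proposition}\label{prop:lattice}
\textup{(a)} Every bipartite graph is an $L$-graph for a lattice $L$ whose elements correspond bijectively to its maximal stable sets.

\textup{(b)} In an $L$-graph $G$, each $S_t$ is stable and each $Q_t$ is contained in $P_T(G)$. The characteristic vector of every total matching lies in some $Q_t$.
\end{proposition}

\begin{proof}
(a) Let $L:=\{A\setminus N(Y)\mid Y\subseteq B\}$, ordered by inclusion. This family contains $A$ and is closed under intersection, so it is a lattice. For $w\in B$ let $\sigma(w):=A\setminus N(\{w\})$, and for $v\in A$ let $\sigma(v)$ be the smallest member of $L$ containing $v$. Then $\sigma(v)\subseteq\sigma(w)$ if and only if $v\in\sigma(w)$, that is, $vw\notin E$. The maximal stable sets are exactly the sets $X\cup(B\setminus N(X))$ with $X\in L$.

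(b) If $v\in S_t\cap A$ and $w\in S_t\cap B$, then $\sigma(v)\le t\le\sigma(w)$, so $S_t$ is stable. The matrix of \eqref{star} consists of unit columns and the incidence matrix of a bipartite graph, so it is totally unimodular. Thus the vertices of $Q_t$ are integral, and they represent total matchings. Finally, a stable set $I$ is contained in $S_t$, where $t$ is the join of the types of the vertices in $I\cap A$.
\end{proof}

\begin{definition}
A \emph{profile} of an $L$-graph is a family $u=(u_v)_{v\in V}$ of functions $u_v:L\to\mathbb R_{\ge0}$ such that:
\begin{itemize}
\item for $v\in A$, the function $u_v$ is nondecreasing and $u_v(\bot)=0$;
\item for $w\in B$, the function $u_w$ is nonincreasing and $u_w(\top)=0$.
\end{itemize}
The \emph{profile inequality} of $u$ is
\begin{equation}\label{profile}
\sum_{v\in V}u_v(\sigma(v))\,x_v+\sum_{vw\in E}\Big(\min_{t\in L}\big(u_v(t)+u_w(t)\big)\Big)\,y_{vw}\ \le\ \max_{t\in L}\sum_{v\in V}u_v(t).
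\end{equation}
An edge $vw$ is \emph{tight at $t$} if the minimum in its coefficient is attained at $t$.
\end{definition}

By Proposition~\ref{prop:lattice}(a), the next theorem applies to every bipartite graph.

\begin{theorem}\label{thm:main}
Let $G$ be an $L$-graph. Then $P_T(G)$ is the set of solutions of \eqref{star}, \eqref{nonneg} and the profile inequalities \eqref{profile}. More precisely, every nontrivial facet is defined by the inequality of a profile with values in $\{0,1,\dots,3^{n\ell}\}$.
\end{theorem}

\begin{proof}
\emph{Validity.} Let $T$ be a total matching, and choose $t$ with $T\cap V\subseteq S_t$. By monotonicity, a vertex $v\in T$ has coefficient at most $u_v(t)$. An edge $vw\in T$ has coefficient at most $u_v(t)+u_w(t)$. No vertex is covered twice, so the left-hand side of \eqref{profile} at $\chi[T]$ is at most $\sum_v u_v(t)$.

\emph{Completeness.} Let $ax+by\le c$ define a nontrivial facet $F$. For $t\in L$, the dual of $\max\{ax+by\mid (x,y)\in Q_t\}$ is
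\[
(D_t)\qquad \min\{p(V)\mid p\ge0,\quad p_v\ge a_v\ \ \forall v\in S_t,\quad p_v+p_w\ge b_{vw}\ \ \forall vw\in E\}.
\]
Its optimal value is at most $c$, and its optimal solutions form a nonempty polytope. Among them choose one, $u(t)=(u_v(t))_{v\in V}$, that minimizes $p(A)-p(B)$. We claim that $u$ is a profile.

Let $t\le t'$. Define $p$ as the coordinatewise minimum of $u(t)$ and $u(t')$ on $A$, and as their coordinatewise maximum on $B$. Let $q:=u(t)+u(t')-p$, so that $q$ is the maximum on $A$ and the minimum on $B$. Consider an edge $vw$ with $v\in A$. If $p_v=u_v(\tau)$ with $\tau\in\{t,t'\}$, then $p_v+p_w\ge u_v(\tau)+u_w(\tau)\ge b_{vw}$. Symmetrically, $q_v+q_w\ge b_{vw}$. Moreover,
\[
S_t\cap A\subseteq S_{t'}\qquad\text{and}\qquad S_{t'}\cap B\subseteq S_t.
\]
It follows that $p$ is feasible for $(D_t)$ and $q$ is feasible for $(D_{t'})$. Since $p+q=u(t)+u(t')$, both are optimal. As $p\le u(t)$ on $A$ and $p\ge u(t)$ on $B$, the choice of $u(t)$ forces $p=u(t)$. This is the required monotonicity.

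Suppose that some vertex $v_0$ has $u_{v_0}(t)>0$ for all $t$. Let $T$ be a total matching with $\chi[T]\in F$, and choose $t$ with $\chi[T]\in Q_t$. The feasibility of $u(t)$ gives
\[
c\ \le\sum_{v\text{ covered by }T}u_v(t)\ \le\ \sum_{v\in V}u_v(t)\ \le\ c,
\]
so $T$ covers $v_0$. Hence $F$ is defined by \eqref{star} for $v_0$, a contradiction. Each $u_v$ therefore has minimum value $0$. By monotonicity, this value is taken at $\bot$ if $v\in A$ and at $\top$ if $v\in B$. The claim follows.

The inequality of $u$ has coefficients at least $(a,b)$ and right-hand side at most $c$. Being valid, it holds with equality on $F$. Its left-hand side is nonzero, so it defines $F$.

\emph{Integer values.} For each edge $e$, fix an element $t_e$ at which $e$ is tight for $u$. Let $\mathcal C\subseteq\mathbb R_{\ge 0}^{n\ell+1}$ be the pointed cone of all pairs $(u',c')$ such that $u'$ is a profile and, for all $t\in L$,
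\[
\sum_{v\in V}u'_v(t)\le c',\qquad u'_v(t_e)+u'_w(t_e)\le u'_v(t)+u'_w(t)\quad\forall e=vw\in E.
\]
The left-hand side of \eqref{profile} for $u'$, with right-hand side $c'$, is a valid inequality that depends linearly on $(u',c')\in\mathcal C$. So the inequality defining $F$ is a sum of valid inequalities coming from extreme rays of $\mathcal C$. All of them hold with equality on $F$, and one with a nonzero left-hand side defines $F$. For this one, $c'=\max_t\sum_v u'_v(t)$, because \eqref{profile} is valid.

An extreme ray is determined by $n\ell$ linearly independent constraints of $\mathcal C$. At most $\ell$ of these rows have Euclidean norm $\sqrt{n+1}$, and the others have norm at most $2$. By Cramer's rule and Hadamard's inequality, the ray has an integer generator with entries at most $2^{n\ell}(n+1)^{\ell/2}\le 3^{n\ell}$.
\end{proof}

If the neighborhoods of the vertices in $B$ are nested, that is, if $G$ is a chain graph, then $L$ is a chain and a profile is simply one monotone sequence for each vertex. We spell out the first case beyond complete bipartite graphs.

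\begin{corollary}\label{cor:three}
Let $G$ arise from the complete bipartite graph with sides $A,B$ by deleting all edges between nonempty sets $A_0\subsetneq A$ and $B_0\subsetneq B$. Put $V_0:=A_0\cup B_0$. Then $P_T(G)$ is described by \eqref{star}, \eqref{nonneg} and
\[
\sum_{v\in V_0}p_vx_v+\sum_{v\notin V_0}h_vx_v+\sum_{vw\in E}\min\{h_v,h_w,p_v+p_w\}\,y_{vw}\le\max\{h(A),h(B),p(V)\}
\]
for all $p,h\in\mathbb Z^V$ with $0\le p\le h$.
\end{corollary}

\begin{proof}
Here $L=\{\emptyset,A_0,A\}$. The vertices of $V_0$ have type $A_0$, the other vertices of $A$ have type $\top$, and the other vertices of $B$ have type $\bot$. Apply Theorem~\ref{thm:main} with $h_v:=\max_t u_v(t)$ and $p_v:=u_v(A_0)$.
\end{proof}

\begin{remark}
Given $L$ and $\sigma$, a rational point $(x^*,y^*)\ge0$ can be separated from \eqref{profile} by one linear program of size polynomial in $n$ and $\ell$. Maximize $\sum_v u_v(\sigma(v))x^*_v+by^*$ over profiles $u$ and vectors $b$ with $b_{vw}\le u_v(t)+u_w(t)$ and $\sum_v u_v(t)\le1$ for all $vw$ and $t$. Some profile inequality is violated if and only if the optimum exceeds $1$.
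\end{remark}

\section{Graphs described by the biclique inequalities}\label{sec:biclique}

Let $K$ be a complete bipartite graph with sides $A,B$. For $U\subseteq A\cup B$, put $d(U):=|U\cap A|-|U\cap B|$ and $z[U]:=x(U)+y(E(K[U]))$. The \emph{biclique inequalities} of $K$ are
\begin{align}
z[U]&\le\tfrac12|U| &&\text{if }d(U)=0,\label{bal}\\
|d(W)|\,z[U]+|d(U)|\,z[W]&\le\tfrac12\big(|d(W)|\,|U|+|d(U)|\,|W|\big) &&\text{if }U\subset W,\ d(U)d(W)<0.\label{nonbal}
\end{align}
Up to scaling and redundant members, these are the balanced and the non-balanced lifted biclique inequalities of \cite{FF}. The inequalities \eqref{edge} are among \eqref{bal}, and the lifted inequalities of \cite{Ferrarini} are instances of \eqref{nonbal} with $|U|=1$. Theorem~\ref{thm:main} gives a short proof of the known completeness result.

\begin{corollary}[Faenza and Ferrarini \cite{FF}]\label{cor:FF}
The polytope $P_T(K)$ is described by \eqref{star}, \eqref{nonneg}, \eqref{bal} and \eqref{nonbal}.
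\end{corollary}

\begin{proof}
Here $L=\{\bot,\top\}$, a profile is a vector $h\in\mathbb R^V_{\ge0}$, and \eqref{profile} becomes
\[
\sum_{v}h_vx_v+\sum_{vw}\min\{h_v,h_w\}\,y_{vw}\le\max\{h(A),h(B)\}.
\]
Raising $h$ on the lighter side can only strengthen this inequality, so we may assume $h(A)=h(B)$. Write $h=\sum_i\mu_i\chi[U_i]$ with $\mu\ge0$ and $U_1\subset U_2\subset\cdots$. The inequality now reads $\sum_i\mu_i(z[U_i]-\frac12|U_i|)\le0$, and the condition $h(A)=h(B)$ reads $\sum_i\mu_id(U_i)=0$. An extreme ray of the cone $\{\mu\ge0\mid\sum_i\mu_id(U_i)=0\}$ is supported on one set with $d=0$, or on two sets on which $d$ has opposite signs. These rays give \eqref{bal} and \eqref{nonbal}.
\end{proof}

The next proposition is an instance of Chv\'atal's clique cutset theorem \cite{Chvatal}, and we include a direct proof. It also shows that Theorem~\ref{thm:main} can be applied to each block separately, with its own lattice.

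\begin{proposition}\label{prop:blocks}
Let $G$ be any graph. A point $z$ lies in $P_T(G)$ if and only if it satisfies \eqref{star} and \eqref{nonneg} and its restriction to every block $K$ lies in $P_T(K)$.
\end{proposition}

\begin{proof}
Necessity is clear. The polytope of a disjoint union is the product of the polytopes of its parts. By induction, it is therefore enough to treat $G=G_1\cup G_2$, where $G_1$ and $G_2$ share exactly one vertex $v$ and the restriction of $z$ to $G_i$ is the expectation of $\chi[T_i]$ for a random total matching $T_i$ of $G_i$.

In $T_i$, the vertex $v$ is selected with probability $x_v$, matched with probability $d_i:=y(\delta(v)\cap E(G_i))$, and uncovered otherwise. Since $x_v+d_1+d_2\le1$, we can couple $T_1$ and $T_2$ as follows. With probability $x_v$, both select $v$. With probability $d_i$, the vertex is matched in $T_i$ and uncovered in $T_{3-i}$. With the remaining probability, it is uncovered in both. Then $T_1\cup T_2$ is always a total matching of $G$, and its expected characteristic vector is $z$.
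\end{proof}

We can now determine exactly how far the known descriptions for trees and complete bipartite graphs extend. The odd cycle of elements in the proof also appears in \cite[Lemma~3]{FFKY}, where it is used to bound subdeterminants.

\begin{theorem}\label{thm:blocks}
Let $G$ be any graph. The basic inequalities and the biclique inequalities of the complete bipartite subgraphs of $G$ describe $P_T(G)$ if and only if every block of $G$ is complete bipartite.
\end{theorem}

\begin{proof}
All these inequalities are valid, since a total matching of $G$ restricts to a total matching of any subgraph. Sufficiency follows from Corollary~\ref{cor:FF} and Proposition~\ref{prop:blocks}. For necessity, suppose that some block is not complete bipartite. We find a point outside $P_T(G)$ that satisfies \eqref{star} and \eqref{nonneg}, and whose restriction to every complete bipartite subgraph $K$ lies in $P_T(K)$.

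If $G$ has an odd cycle $C$, take $x\equiv\frac12$ and $y=0$. On $K$, this point is the average of the two sides. It violates the valid inequality $x(V(C))\le(|V(C)|-1)/2$.

Otherwise $G$ is bipartite, and some $2$-connected block contains nonadjacent vertices $v,w$ on opposite sides. Take a cycle $C$ through $v$ and $w$, of length $2k$, and an edge $pq$ of $C$. Let
\[
Z:=(E(C)\setminus\{pq\})\cup\{p,q\},\qquad z:=\tfrac12\chi[Z].
\]
List the $2k+1$ elements of $Z$ cyclically along $C$. A subset of $Z$ is a total matching if and only if it has no two consecutive elements. Thus a total matching contains at most $k$ elements of $Z$, and $z\notin P_T(G)$. On the other hand, $z$ satisfies \eqref{star}, and every proper subset of $Z$ splits into two total matchings. It remains to see that no complete bipartite subgraph $K$ contains all of $Z$. Such a subgraph would contain the path $C-pq$, in which $v$ and $w$ are at odd distance. They would then be adjacent, a contradiction.
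\end{proof}

\section{New families of facet-defining inequalities}\label{sec:facets}

For $\ell=2$, the proof of Corollary~\ref{cor:FF} discards all profiles except those with at most two nonzero values. We show that no such simplification is possible for any larger lattice.

An \emph{extension} of an $L$-graph $G$ is an $L$-graph containing $G$ as an induced subgraph, with sides and types preserved. An \emph{addition chain} is a finite set $H$ of positive integers such that $1\in H$ and every other $h\in H$ can be written as $h=h'+h''$ with $h',h''\in H$. Every finite nonempty set of positive integers lies in an addition chain of size linear in its total binary length.

\begin{theorem}\label{thm:facets}
Let $\ell\ge3$, let $G$ be a possibly empty $L$-graph without isolated vertices, and let $u$ be an integer profile of $G$. Let $H$ be an addition chain containing all positive numbers of the form $|u_v(t)-u_v(\bot)|$. Then $G$ has an extension $G'$, with $n+\ell|H|+2\ell-2$ vertices on each side, such that some inequality defining a nontrivial facet of $P_T(G')$
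\begin{itemize}
\item has the coefficients of \eqref{profile} on all elements of $G$, and
\item has every $h\in H$ as the coefficient of some vertex.
\end{itemize}
Consequently, up to positive factors, the left-hand sides of the integer profile inequalities of $G$ are exactly the restrictions to $G$ of the left-hand sides of the nontrivial facets of its extensions.
\end{theorem}

\begin{proof}
A profile of an extension restricts to a profile of $G$. So the last statement follows from the first and Theorem~\ref{thm:main}. To prove the first, we extend $u$ to a graph $G'$ in such a way that every equation satisfied by the resulting face is proportional to \eqref{profile} on the elements of $G$.

\medskip\noindent\emph{Step 1: the construction.}
Call a vertex \emph{full} if it lies on side $A'\supseteq A$ and has type $\top$, or on side $B'\supseteq B$ and has type $\bot$. No vertex of $A'$ will have type $\bot$ and no vertex of $B'$ will have type $\top$. For the vertices of $G$, this holds because none is isolated. A full vertex is therefore adjacent to the whole opposite side.

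The vertices of $G'$ come in \emph{pairs} $(v,w)\in A'\times B'$, and we write $v^*=w$ and $w^*=v$. Each pair carries a nondecreasing function $f:L\to\mathbb Z_{\ge0}$ with $f(\bot)=0$, and we set
\[
u_v:=f,\qquad u_w:=f(\top)-f.
\]
Let $\varepsilon_t$ be the indicator function of $\{t'\mid t'\ge t\}$, and let $\eta_t$ be that of $\{t'\mid t'\not\le t\}$. Fix $t_0\in L\setminus\{\bot,\top\}$, and fix a decomposition $h=h'+h''$ for each $h\in H\setminus\{1\}$. There are three kinds of pairs.
\begin{itemize}
\item \emph{Original pairs.} Each vertex $v$ of $G$ is paired with a new full vertex. The function is $u_v$ if $v\in A$ and $u_v(\bot)-u_v$ if $v\in B$. Thus $u_v$ is unchanged, and the positive values of the function lie in $H$.
\item \emph{Auxiliary pairs.} Both vertices are full. There is one pair for each of the functions
\[
0,\qquad h\varepsilon_t\quad(h\in H,\ t\ne\bot),\qquad h'\varepsilon_{t_0}+h''\varepsilon_\top\quad(h\in H\setminus\{1\}).
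\]
\item \emph{Spare pairs.} Let $R:=\max H$. For $t\ne\bot$, there is a pair $(p_t,p_t^*)$ with function $R\varepsilon_t$, where $p_t$ has type $t$ and $p_t^*$ is full. For $t\ne\top$, there is a pair $(q_t^*,q_t)$ with function $R\eta_t$, where $q_t$ has type $t$ and $q_t^*$ is full.
\end{itemize}
This gives $n+\ell|H|+2(\ell-1)$ pairs. They form a perfect matching $M$ of $G'$. Original and auxiliary pairs, and their vertices, are called \emph{ordinary}.

Write the profile inequality of $u$ on $G'$ as $ax+by\le c$, and let $F$ be its face. Each pair contributes a constant to $\sum_v u_v(t)$, so this sum equals $c$ for every $t$. Call a total matching \emph{$t$-tight} if its vertices have type $t$, its edges are tight at $t$, and $u_v(t)=0$ for every uncovered vertex $v$. Its characteristic vector then lies in $F\cap Q_t$. In particular, $M$ is $t$-tight for every $t$.

\medskip\noindent\emph{Step 2: total matchings in the face.}
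Fix $t$. We describe how to \emph{park} an ordinary vertex whose edge has been removed from $M$.

Let $v\in A'$. If $t=\bot$, then $u_v(t)=0$ and we leave $v$ uncovered. Otherwise, we replace the edge $p_tp_t^*$ by the vertex $p_t$ and the edge $vp_t^*$. This edge is tight at $t$, because $u_v+R(1-\varepsilon_t)$ is minimized at $t$: indeed, $u_v$ is nondecreasing and $u_v(t)\le R$.

Let $w\in B'$. If $t=\top$, we leave $w$ uncovered. Otherwise, we replace $q_t^*q_t$ by the vertex $q_t$ and the edge $q_t^*w$. This edge is tight at $t$, because $R\eta_t+u_w$ is minimized at $t$.

One vertex of each side can be parked simultaneously, since the vertices of type $t$ lie in the stable set $S_t$. For ordinary vertices $v,w$, we obtain the following $t$-tight total matchings.
\begin{itemize}
\item If $vw$ is an edge tight at $t$, there is one containing $vw$. If $vw\in M$, take $M$. Otherwise remove $vv^*$ and $ww^*$ from $M$, add $vw$, and park $v^*$ and $w^*$.
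\item If $\sigma(v)=t$, there is one containing $v$. Remove $vv^*$, add $v$, and park $v^*$.
\item If $u_v(t)=0$, there is one not covering $v$. Remove $vv^*$ and park $v^*$.
\end{itemize}

\medskip\noindent\emph{Step 3: equations of the face.}
Let $\alpha x+\beta y=\gamma$ hold on $F$. The set $F\cap Q_t$ is a nonempty face of $Q_t$. Its affine hull is defined by those constraints of $Q_t$ that hold with equality on all of it. Hence $(\alpha,\beta)$ is a linear combination of the left-hand sides of these constraints. Let $\pi_v(t)$ be the multiplier of \eqref{star} for $v$, with $\pi_v(t):=0$ if that constraint is not among them. The other constraints involved are equations setting a single coordinate to zero, and such a coordinate is used by no $t$-tight total matching. So Step~2 gives, for ordinary vertices $v,w$,
\begin{equation}\label{pot}
\begin{aligned}
\beta_{vw}&=\pi_v(t)+\pi_w(t)&&\text{if $vw$ is an edge tight at $t$},\\
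\alpha_v&=\pi_v(\sigma(v)),\\
\pi_v(t)&=0&&\text{if }u_v(t)=0.
\end{aligned}
\end{equation}

For an ordinary pair $(v,w)$ with function $f$, write $\hat f:=\pi_v$. (Two pairs with the same function are kept distinct in this notation.) By \eqref{pot}, $\hat f$ vanishes wherever $f$ does. The edge $vw$ is tight at every $t$, so $\pi_v+\pi_w$ is constant. Since $\pi_w(\top)=0$, we get
\begin{equation}\label{mate}
\pi_w=\hat f(\top)-\hat f.
\end{equation}

Now take two ordinary pairs, with functions $f$ and $g$, at least one of them auxiliary. The $A'$-vertex of the first is adjacent to the $B'$-vertex of the second. This edge $e$ is tight exactly at the minimizers $t$ of $f-g$, and for each of them $\beta_e=\hat f(t)-\hat g(t)+\hat g(\top)$. Exchanging the two pairs as well, we conclude:
\begin{equation}\label{rule}
\text{$\hat f-\hat g$ is constant on the minimizers of $f-g$, and constant on its maximizers.}
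\end{equation}

\medskip\noindent\emph{Step 4: solving the equations.}
Let $\kappa(h)$ be the value $\hat g(\top)$ for the auxiliary pair $g=h\varepsilon_\top$. We apply \eqref{rule} repeatedly, always with an auxiliary $g$.

First let $f=h\varepsilon_t$ be auxiliary. Comparing with $g=0$ shows that $\hat f$ is a multiple of $\varepsilon_t$. The function $f-h\varepsilon_\top$ is minimized at both $\bot$ and $\top$, so $\hat f(\top)=\kappa(h)$. Therefore $\hat f=\kappa(h)\varepsilon_t$.

Next let $f=h'\varepsilon_{t_0}+h''\varepsilon_\top$ be auxiliary, with $h=h'+h''$. Three comparisons give:
\[
\begin{array}{lll}
f-h'\varepsilon_{t_0} &\text{is minimized at $\bot$ and $t_0$,}&\text{so }\hat f(t_0)=\kappa(h');\\[2pt]
f-h''\varepsilon_\top &\text{is maximized at $t_0$ and $\top$,}&\text{so }\hat f(\top)-\kappa(h'')=\hat f(t_0);\\[2pt]
f-h\varepsilon_\top &\text{is minimized at $\bot$ and $\top$,}&\text{so }\hat f(\top)=\kappa(h).
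\end{array}
\]
Thus $\kappa(h)=\kappa(h')+\kappa(h'')$. By induction, $\kappa(h)=\lambda h$ for all $h\in H$, where $\lambda:=\kappa(1)$.

Finally, let $f$ belong to an original pair, and suppose $h:=f(t)>0$. Since $f$ is nondecreasing, $f-h\varepsilon_t$ is nonnegative, and it vanishes at $\bot$ and $t$. Hence $\hat f(t)=\kappa(h)=\lambda f(t)$. The equality $\hat f(t)=\lambda f(t)$ also holds when $f(t)=0$.

By \eqref{mate}, $\pi_v=\lambda u_v$ for every vertex $v$ of $G$. Every edge is tight at some $t$, so \eqref{pot} shows that $(\alpha,\beta)=\lambda(a,b)$ on the elements of $G$. Likewise, $\alpha$ equals $\lambda h$ on both vertices of the auxiliary pair $h\varepsilon_\top$.

\medskip\noindent\emph{Step 5: the facet.}
As $F\ne\emptyset$, linear programming duality expresses $ax+by\le c$ as a nonnegative combination of facet-defining inequalities that hold with equality on $F$. Steps~3 and~4 apply to each of them, with its own $\lambda$. Since $a$ equals $1$ on the vertices of the auxiliary pair $\varepsilon_\top$, one of them has $\lambda>0$. Divided by $\lambda$, it has the required coefficients. Its facet is nontrivial, because at least two vertices have positive coefficients.
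\end{proof}

By Corollary~\ref{cor:FF}, each nontrivial facet for a complete bipartite graph can be written with integer coefficients that take at most two nonzero values, both at most $n$. A single missing edge changes this completely.

\begin{corollary}\label{cor:large}
Let $k\ge0$ and $r=3k+7$, and let $G$ be $K_{r,r}$ minus one edge. Some facet-defining inequality of $P_T(G)$ has all of $1,2,4,\dots,2^k$ among its coefficients.

For every fixed lattice $L$ with $\ell\ge3$, the largest coefficient of a facet-defining inequality in coprime integers, over all $L$-graphs with at most $n$ vertices, is $2^{\Theta(n)}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:facets} to the empty graph with $H=\{1,2,4,\dots,2^k\}$. If $L=\{\bot,t_0,\top\}$, then $G'$ has $3k+7$ vertices on each side. All are full except $p_{t_0}$ and $q_{t_0}$, which are nonadjacent. This proves the first statement. For any fixed $L$ with $\ell\ge3$, the same choice gives a graph with $O(k)$ vertices and a facet with two coefficients in ratio $2^k$. The upper bound follows from Theorem~\ref{thm:main}.
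\end{proof}

\section{Extended formulations}\label{sec:xc}

The \emph{extension complexity} $\xc(P)$ is the least number of facets of a polytope that maps affinely onto $P$. It does not increase when passing to a face or to an affine image. Proposition~\ref{prop:lattice} and Balas' formulation for the convex hull of a union of polytopes \cite{Balas} give
\begin{equation}\label{xcupper}
\xc(P_T(G))=O(\ell\,(n+m))
\end{equation}
for every $L$-graph $G$. For $\ell=2$, this is the formulation of \cite{FF}. We show that the dependence on $\ell$ cannot be removed, using two known results.
\begin{itemize}
\item For even $k$, the perfect matching polytope $\mathrm{PM}(k)$ of the complete graph on $\{1,\dots,k\}$ has extension complexity $2^{\Omega(k)}$ (Rothvoss \cite{Rothvoss}).
\item A graph with no induced matching of $j$ edges has at most $n^{2j}$ maximal stable sets (Farber, Hujter and Tuza \cite{FHT}).
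\end{itemize}
To \emph{duplicate} a vertex is to add a new vertex with the same open neighborhood. Complete bipartite graphs are the graphs obtained from a single edge by duplications.

\begin{theorem}\label{thm:xc}
\textup{(a)} The maximum of $\xc(P_T(G))$ over bipartite graphs with $n$ vertices is $2^{\Theta(n)}$.

\textup{(b)} Let $\mathcal G$ be a class of graphs closed under induced subgraphs and duplication. Then $\xc(P_T(G))$ is bounded on $\mathcal G$ by a polynomial in $n$ if and only if all graphs in $\mathcal G$ are bipartite and the induced matchings of the connected graphs in $\mathcal G$ have bounded size.
\end{theorem}

\begin{proof}
(a) The upper bound follows from \eqref{xcupper} with $\ell\le2^n$. For the lower bound, let $k$ be even. Take $k$ disjoint paths $p_iq_ir_is_i$ and add all edges $p_is_j$ with $i\ne j$. This graph is bipartite and has $4k$ vertices. Consider the face on which all inequalities \eqref{star} hold with equality and, for all $i$,
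\[
x_{p_i}=x_{s_i}=0,\qquad x_{q_i}+x_{r_i}=1.
\]
A total matching in this face contains exactly one of $q_i$ and $r_i$. If it contains $q_i$, then it contains $r_is_i$ and one edge $p_is_j$. If it contains $r_i$, then it contains $p_iq_i$ and one edge $p_js_i$. So the numbers $y_{p_is_j}+y_{p_js_i}$ form the characteristic vector of a perfect matching on $\{1,\dots,k\}$. Every perfect matching arises in this way: for each of its pairs $i<j$, take the vertices $q_i,r_j$ and the edges $p_is_j$, $r_is_i$, $p_jq_j$. The face thus maps linearly onto $\mathrm{PM}(k)$. Other values of $n$ are handled by adding isolated vertices.

(b) Sufficiency follows from \eqref{xcupper} and the bound of \cite{FHT}, applied to each connected component.

For necessity, we use the following operation. Given a graph in $\mathcal G$, a set $X$ of its vertices and some walks with ends in $X$, make a new duplicate for each occurrence of an inner vertex in a walk. Keep only $X$ and these duplicates. The result is in $\mathcal G$, it induces the same graph on $X$, and the walks have become internally disjoint paths. All our paths have distinct ends and odd length at least $3$. Consider the face $F$ on which all inequalities \eqref{star} hold with equality, $x=0$ outside $X$, and $y=0$ outside the paths. On each path, a total matching in $F$ contains either exactly the odd-numbered edges, which cover both ends, or exactly the even-numbered edges, which cover neither. In the first case, we say that the path is \emph{used}. The variable of its first edge records whether this happens.

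Suppose that some graph in $\mathcal G$ has an odd cycle. Let $X$ consist of $k$ copies of one vertex of the cycle, and join every two of them by a walk around the cycle. On the face of $F$ given by $x=0$, the sets of used paths correspond exactly to the perfect matchings on $X$. So $\mathrm{PM}(k)$ is a linear image of a face for a graph in $\mathcal G$ with $O(k^2)$ vertices.

Suppose now that all graphs in $\mathcal G$ are bipartite, and that for every even $k$ some connected one has an induced matching $q_1r_1,\dots,q_kr_k$. We may assume that its diameter is less than $3k$, since otherwise we can replace it by an induced path with $3k-1$ vertices. Name the ends so that all $q_i$ lie on the same side. Let $X$ be the set of all $q_i$ and $r_i$, and for each ordered pair $i\ne j$ take a shortest path from $q_i$ to $r_j$. Consider the face of $F$ on which $x_{q_i}+x_{r_i}=1$ for all $i$. For each $i$, one of $q_i,r_i$ is selected and is the end of no used path, while the other is the end of exactly one. So the used paths give a perfect matching on $\{1,\dots,k\}$. Every perfect matching arises, because any choice of one end from each edge of an induced matching is stable. Hence $\mathrm{PM}(k)$ is a linear image of a face for a graph in $\mathcal G$ with $O(k^3)$ vertices.

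In both cases, Rothvoss' theorem excludes a polynomial bound.
\end{proof}

\section{Conclusion and future works}\label{sec:end}
Together with \eqref{star} and \eqref{nonneg}, the profile inequalities describe the Total Matching Polytope of every bipartite graph. They can be replaced by biclique inequalities exactly when all blocks are complete bipartite, and for lattices with at least three elements every integer profile is reflected in a facet.

Two questions remain open. The first is to find a combinatorial criterion for a profile inequality to define a facet of a given graph, already in the setting of Corollary~\ref{cor:three}. The second is to find a comparable description for non-bipartite classes such as complete multipartite graphs, where the exchange argument of Theorem~\ref{thm:main} does not apply.

\end{document}
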